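# Hyper-parameter-Free Bayes and Biased Estimators: Optimal Improvement over the Empirical-Bayes-Based Regularized Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based regularized estimators are usually tuned by the empirical Bayes (EB) method. Recent work has produced generalized Bayes estimators that need no tuning and have the same excess mean squared error (XMSE) as the EB-based regularized estimator. This paper shows that one can do strictly better and determines by how much. We allow any model order, any positive definite limit $\Sigma$ of the Gram matrix, and any compact family of positive definite kernels multiplied by a free scale. We give an explicit weighting function that lowers the XMSE by $4\sigma^4/\|\Sigma\theta_0\|^2$, where $\sigma^2$ is the noise variance and $\theta_0$ is the true parameter. For smoothly parameterized kernels, a closed-form biased estimator has the same gain. We then prove that, at every finite sample size, some admissible generalized Bayes estimator has strictly smaller mean squared error than the EB-based regularized estimator for all $\theta_0$, while retaining this asymptotic gain. Finally, we show that no sequence of estimators achieves a larger gain uniformly.

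## I. Introduction

In linear regression, the maximum likelihood (ML) estimator can often be improved by accepting some bias in exchange for a lower variance. Regularized system identification does this through a kernel matrix, whose hyper-parameters are commonly chosen by maximizing the marginal likelihood [5]. We call the result the empirical-Bayes-based (EB-based) regularized estimator. Its mean squared error (MSE) has no simple expression. Ju, Wahlberg and Hjalmarsson [2] therefore introduced the excess MSE (XMSE), the coefficient of $N^{-2}$ in its MSE difference from the ML estimator at sample size $N$.

The XMSE has since been used to design estimators. For ridge regression with a Gram matrix limit proportional to the identity, [1, Theorems 1, 3 and 4] gives generalized Bayes and closed-form estimators with the same XMSE as the EB-based regularized estimator. Matching or exceeding that estimator for other kernels is proposed there as future work. The matching problem was solved for general Gram matrix limits and general weighting families in [3, Theorem 2], by taking the upper envelope of the family. That paper also reports an earlier matching result for a fixed scaled kernel. Mixtures of the ML and EB estimators are studied in [4]. The best mixing weight depends on the unknown parameter, and the XMSE of the estimator with a data-dependent weight is left open there.

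Several older ideas are also relevant. When the kernel and the Gram matrix are both the identity, the EB rule shrinks with the constant $n$, the model order. The better constant $n-2$ belongs to the James–Stein estimator [6] and to Stein's harmonic prior [7]. The connection between risk improvement and elliptic equations is due to Brown [8] and was developed for second-order risk by Levit [10] and Hartigan [11]. A related limit on improvements of order $\|\theta\|^{-2}$ appears in [9]. Shao and Strawderman [13] improved the positive-part James–Stein estimator by a compactly supported perturbation.

This paper treats the problem of exceeding the EB-based regularized estimator, for Gaussian weighting functions with a free scale. The contributions are:

1. We construct explicit generalized Bayes estimators whose XMSE is strictly smaller than that of the EB-based regularized estimator, and hence smaller than the value attained in [1] and [3].
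2. We obtain the largest of these gains with a closed-form estimator that involves no optimization, even when the kernel has shape hyper-parameters.
3. We prove strict domination in the exact MSE, for every sample size and every true parameter, with the same asymptotic gain.
4. We prove that this gain is optimal.

Section II introduces the estimators and states the problems. Sections III and IV present the Bayes and the biased estimators. Section V treats finite sample sizes, Section VI treats optimality, and Section VII concludes. Appendix A contains the proofs, and Appendix B contains the technical lemmas.

**Notation.** The Euclidean norm is $\|\cdot\|$ and the trace is $\operatorname{Tr}$. The gradient, Hessian and divergence are $\nabla$, $\nabla^2$ and $\operatorname{div}$. If a function has a second-order Taylor expansion at a point, $\nabla^2$ denotes the symmetric matrix in that expansion. "Almost every" (a.e.) refers to Lebesgue measure, and $L^1_{\rm loc}$ convergence means $L^1$ convergence on compact sets. The positive constants $C$ and $c_0$ may change from line to line and never depend on $N$.

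## II. Preliminaries and Problem Statement

The data follow the model
$$Y=\Phi\theta+E,\qquad E\sim\mathcal N(0,\sigma^2I_N),$$
where $\sigma^2>0$ is known, $\Phi\in\mathbb R^{N\times n}$ is deterministic and $n\ge1$ is fixed. We consider only sample sizes for which $\Phi$ has full column rank, and we assume
$$\Sigma_N:=\Phi^\top\Phi/N\to\Sigma\succ0 .$$
Put $V_N=\sigma^2\Sigma_N^{-1}$ and $V=\sigma^2\Sigma^{-1}$. For the true parameter $\theta_0$, let $\operatorname{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$.

### A. Maximum likelihood and regularized estimators

The ML estimator
$$X:=\hat\theta^{\rm ML}=(\Phi^\top\Phi)^{-1}\Phi^\top Y\sim\mathcal N(\theta_0,V_N/N)$$
is a sufficient statistic. Following [2], we define
$$\operatorname{XMSE}(\hat\theta)=\lim_{N\to\infty}N^2\big[\operatorname{MSE}(\hat\theta)-\operatorname{MSE}(\hat\theta^{\rm ML})\big].$$

Let $\mathcal K$ be a nonempty compact set of positive definite matrices, and let the kernel matrix range over
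$$\mathcal P=\{cK:\ c\ge0,\ K\in\mathcal K\}.$$
Ridge regression is the case $\mathcal K=\{I_n\}$. The tuned-correlated, diagonal-correlated and stable spline kernels are covered when their shape parameters lie in a compact set on which the kernel is positive definite. So are nonnegative combinations of finitely many positive definite kernels.

Write
$$q(x,S)=-\tfrac12x^\top S^{-1}x-\tfrac12\log\det S .$$
Up to terms free of $P$, the log marginal likelihood is $q(X,P+V_N/N)$. Let $\hat P=\hat P(X)$ be a measurable maximizer over $\mathcal P$. We include $c=0$ so that a maximizer always exists. The EB-based regularized estimator is
$$\hat\theta^{\rm R}=X+\tfrac1NV_Ns^{\rm R}_N(X),\qquad s^{\rm R}_N(x)=-\big(\hat P(x)+V_N/N\big)^{-1}x. \tag{1}$$
For $\hat P\ne0$, this equals $(\Phi^\top\Phi+\sigma^2\hat P^{-1})^{-1}\Phi^\top Y$.

The generalized Bayes estimator for a nonnegative, possibly infinite, weighting measure $\Pi$ is
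$$\hat\theta^{\rm Bayes}=\frac{\int\theta\,p(Y|\theta)\,\Pi(d\theta)}{\int p(Y|\theta)\,\Pi(d\theta)}. \tag{2}$$
If $\Pi(d\theta)=\pi(\theta)d\theta$, we call $\pi$ the weighting function.

### B. Problem statement

For $\theta\neq0$, define
$$f(\theta,K)=-\tfrac n2\log(\theta^\top K^{-1}\theta)-\tfrac12\log\det K,\qquad \pi_\star(\theta)=\max_{K\in\mathcal K}e^{f(\theta,K)} .$$
The maximum of $q(\theta,cK)$ over $c>0$ is attained at $c=\theta^\top K^{-1}\theta/n$. Hence
$$\ell(\theta):=\max_{P\in\mathcal P\setminus\{0\}}q(\theta,P)=\log\pi_\star(\theta)+\text{const},$$
so $\pi_\star$ is the envelope weighting function of [3]. It is homogeneous:
$$\pi_\star(t\theta)=t^{-n}\pi_\star(\theta),\qquad t>0. \tag{3}$$

The envelope need not be differentiable where the maximizing kernel changes abruptly, so we specify where the XMSE is evaluated. Let
$$\kappa(x,P)=\tfrac12\big[x^\top P^{-1}VP^{-1}x-\operatorname{Tr}(P^{-1}V)\big],$$
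and let $\kappa_\star(x)$ be the largest value of $\kappa(x,P)$ among the maximizers $P$ of $q(x,\cdot)$.

- A point $\theta_0\ne0$ is *regular* if $\ell$ has a second-order Taylor expansion at $\theta_0$ and $\theta_0$ is a Lebesgue point of $\kappa_\star$.
- The family is *smooth* if $\mathcal K=\{K(\alpha):\alpha\in[0,1]^p\}$ with $K(\cdot)$ three times continuously differentiable. A point $\theta_0\neq0$ is then *nondegenerate* if $\alpha\mapsto f(\theta_0,K(\alpha))$ has a unique maximizer, which is interior and has a negative definite Hessian.

Nondegeneracy corresponds to [3, Assumption 4]. For a single kernel ($p=0$), and in particular for ridge regression, every $\theta_0\ne0$ is nondegenerate.

**Lemma 1.** Every nondegenerate point is regular, and for any $\mathcal K$ almost every point is regular. At a regular point, $\operatorname{XMSE}(\hat\theta^{\rm R})=\mathcal R[\pi_\star](\theta_0)$, where
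$$\mathcal R[\pi]=\|V\nabla\log\pi\|^2+2\operatorname{Tr}(V^2\nabla^2\log\pi). \tag{4}$$

At nondegenerate points, this is the formula of [3, Theorems 1–2]. We need its extension to almost every point in Section VI.

We address three problems.

1. Can a generalized Bayes estimator, or a closed-form estimator, have a strictly smaller XMSE than $\hat\theta^{\rm R}$, whichever regular $\theta_0$ is true?
2. Can the improvement hold for the exact MSE at finite $N$?
3. What is the largest possible improvement?

## III. Bayes Estimators with Smaller XMSE than the EB-based Regularized Estimator

The improvement comes from multiplying the envelope by a factor that depends on the input but not on the kernel.

**Theorem 1.** Let $0\le\gamma<1$, and let $C_1,C_2\ge0$ be not both zero. Let $\hat\theta^{\rm Bayes}$ have the weighting function
$$\pi(\theta)=\pi_\star(\theta)\,\|\Sigma\theta\|^2\big(C_1\|\Sigma\theta\|^{\gamma}+C_2\|\Sigma\theta\|^{-\gamma}\big)^2. \tag{5}$$
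Then (2) is well defined, and at every regular $\theta_0$,
$$\operatorname{XMSE}(\hat\theta^{\rm Bayes})=\operatorname{XMSE}(\hat\theta^{\rm R})-\frac{4(1-\gamma^2)\sigma^4}{\|\Sigma\theta_0\|^2}. \tag{6}$$
The conclusion is unchanged if $\Sigma$ is replaced by $\Sigma_N$ in (5). In particular, $\pi(\theta)=\|\Sigma_N\theta\|^2\pi_\star(\theta)$ gains $4\sigma^4/\|\Sigma\theta_0\|^2$.

**Remark 1.** Let $\Sigma=I_n$ and $\mathcal K=\{I_n\}$. The endpoint $\gamma=1$ of (5), where the gain vanishes, is the family of [1, Theorem 1]. For $\gamma=0$ and $n\ge3$, (5) is Stein's prior $\|\theta\|^{2-n}$. In general, the weighting function with $\gamma=0$ is the geometric mean of the two zero-gain functions $\pi_\star$ and $\|\Sigma\theta\|^4\pi_\star$. Taking such a mean is the supersolution construction from the theory of Hardy inequalities [12, Section 5].

**Remark 2.** Changing only the amount of shrinkage does not suffice in general. For ridge regression, consider $X+(a/n)(\hat\theta^{\rm R}-X)$ with a constant $a$. By Lemma B.1 and the proof of Lemma 1, its XMSE minus that of $\hat\theta^{\rm R}$ is
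$$\frac{\sigma^4(a-n)}{\|\theta_0\|^2}\Big[(a+n+4)\frac{\theta_0^\top\Sigma^{-2}\theta_0}{\|\theta_0\|^2}-2\operatorname{Tr}\Sigma^{-2}\Big].$$
For $a>n$, this is positive along the top eigenvector of $\Sigma^{-2}$. For $a<n$, it is positive along the bottom eigenvector as soon as $\operatorname{Tr}\Sigma^{-2}\ge(n+2)\lambda_{\min}(\Sigma^{-2})$.

## IV. Biased Estimators with Smaller XMSE than the EB-based Regularized Estimator

The estimator of Theorem 1 requires an integral, and evaluating $\pi_\star$ requires a maximization over $\mathcal K$. Both can be avoided for a smooth family. For an integer $m\ge1$, let $\mathcal G_m=\{0,1/m,\dots,1\}^p$ and
$$\omega_\alpha(x)=\frac{e^{mf(x,K(\alpha))}}{\sum_{\alpha'\in\mathcal G_m}e^{mf(x,K(\alpha'))}} .$$
Define $\hat\theta^{\rm Biased}=X+\sigma^2(\Phi^\top\Phi)^{-1}s_N(X)$, where $s_N(0)=0$ and otherwise
$$s_N(x)=\min\{1,N\|x\|^2\}\left[\frac{2\Sigma_N^2x}{\|\Sigma_Nx\|^2}-n\sum_{\alpha\in\mathcal G_m}\omega_\alpha(x)\frac{K(\alpha)^{-1}x}{x^\top K(\alpha)^{-1}x}\right]. \tag{7}$$
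The first factor only removes the singularity at the origin. For a single kernel, the sum has one term, of weight one.

**Theorem 2.** Let $\mathcal K$ be smooth, and let $m=m(N)\to\infty$ at any rate. At every nondegenerate $\theta_0$,
$$\operatorname{XMSE}(\hat\theta^{\rm Biased})=\operatorname{XMSE}(\hat\theta^{\rm R})-\frac{4\sigma^4}{\|\Sigma\theta_0\|^2}.$$

## V. Improvement for Finite Sample Sizes

The XMSE gives no guarantee for a fixed $N$, and it does not describe parameters whose size is comparable to the estimation error. The next theorem covers both situations. It requires no regularity of $\theta_0$ and no smoothness of $\mathcal K$. An estimator is *admissible* if no estimator has an MSE that is nowhere larger and somewhere smaller.

**Theorem 3.** There is a constant $B>0$, depending only on $\mathcal K$ and on upper and lower bounds for the eigenvalues of the matrices $V_N$, with the following property. For every $N$, there is a weighting measure $\Pi_N$, independent of $Y$, whose generalized Bayes estimator is admissible and satisfies
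$$\operatorname{MSE}(\hat\theta^{\rm R})-\operatorname{MSE}(\hat\theta^{\rm Bayes})\ \ge\ \frac{4\sigma^4}{N^2}\,\mathbb E\left[\frac{\|\Sigma_NX\|^2}{(\|\Sigma_NX\|^2+B\sigma^4/N)^2}\right]>0 \tag{8}$$
for all $\theta_0\in\mathbb R^n$. The same inequality holds for the corrected estimator $\hat\theta^{\rm R}+N^{-1/2}\varphi(\sqrt NX)$, with $\varphi$ given in (A.6).

The expectation in (8) tends to $\|\Sigma\theta_0\|^{-2}$, uniformly on compact subsets of $\mathbb R^n\setminus\{0\}$. Indeed, the integrand is $O(N)$ everywhere, and $X$ leaves a fixed neighborhood of $\theta_0$ with exponentially small probability. Thus finite-sample domination costs none of the gain in Theorem 1.

**Remark 3.** Inadmissibility of $\hat\theta^{\rm R}$ alone follows from [8], because $\hat\theta^{\rm R}$ vanishes on an open set while generalized Bayes estimators are analytic. The content of Theorem 3 is the size of the gain. The correction $\varphi$ is constructive, but $\Pi_N$ is obtained by an existence argument. We do not claim (8) for the estimators of Theorems 1 and 2.

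## VI. Optimality of the Improvement

For an arbitrary sequence of estimators $\hat\theta_N$, define the normalized gain
$$\Gamma_N(\theta_0)=\frac{N^2\|\Sigma\theta_0\|^2}{\sigma^4}\big[\operatorname{MSE}(\hat\theta^{\rm R})-\operatorname{MSE}(\hat\theta_N)\big].$$

**Theorem 4.** The following statements hold for every $\mathcal K$ and every sequence $\hat\theta_N$.

1. For $0<r_1<r_2$,
$$\limsup_{N\to\infty}\ \inf_{r_1\le\|\Sigma\theta_0\|\le r_2}\Gamma_N(\theta_0)\le4+\frac{48}{\log^2(r_2/r_1)} .$$
2. Suppose that, on each compact subset of $\mathbb R^n\setminus\{0\}$, the functions $\Gamma_N$ have a common lower bound for all large $N$. If $\liminf_N\Gamma_N\ge4$ a.e., then $\Gamma_N\to4$ in $L^1_{\rm loc}(\mathbb R^n\setminus\{0\})$.

The estimators of Theorem 3 have $\Gamma_N>0$ away from the origin and $\liminf_N\Gamma_N\ge4$ locally uniformly. By item 1, the constant 4 is therefore the best possible, for every $n$, $\Sigma$ and $\mathcal K$. By item 2, a sequence with locally bounded losses cannot exceed 4 on a set of positive measure without falling below 4 on another such set.

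## VII. Conclusion

For kernels with a free scale, the EB-based regularized estimator can be strictly improved without hyper-parameter estimation, and the optimal XMSE gain is $4\sigma^4/\|\Sigma\theta_0\|^2$. An explicit generalized Bayes estimator and a closed-form estimator reach this gain, and it is compatible with strict domination at every sample size. The constant does not grow with the model order, so the result also limits what a uniform improvement can offer for large models. Explicit weighting measures satisfying (8), the case of unknown noise variance, and a numerical comparison are left for future work.

## Appendix A

This appendix proves Lemma 1 and Theorems 1–4.

### A.1 Proof of Lemma 1

Let $\ell_N(x)=\max_{P\in\mathcal P}q(x,P+V_N/N)$. Since $\mathcal P$ is a cone, Lemma B.2 applied to $\sqrt Nx$ and $W=V_N$ shows that the eigenvalues of $\hat P(x)+V_N/N$ are within constant factors of $\|x\|^2+1/N$. In particular,
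$$\|s_N^{\rm R}(x)\|\le C/(\|x\|+N^{-1/2}). \tag{A.1}$$

Fix a closed ball $\mathcal B$ that is centered at $\theta_0\neq0$ and avoids the origin. For $x\in\mathcal B$ and large $N$, all maximizers defining $\ell(x)$ and $\ell_N(x)$ lie in one compact set $\mathcal P_0\subset\mathcal P\setminus\{0\}$. Hence, for some constant $M$, both $\ell+M\|x\|^2$ and $\ell_N+M\|x\|^2$ are maxima of convex functions on $\mathcal B$. Moreover, $s_N^{\rm R}(x)+2Mx$ is a subgradient of the latter.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point [17, Section 6.4]. The function $\kappa_\star$ is locally bounded and upper semicontinuous away from the origin, so almost every point is a Lebesgue point of it. Thus almost every point is regular. Near a nondegenerate point, compactness and the implicit function theorem give a unique maximizer $\alpha(x)$, which is continuously differentiable. There $\ell$ is twice continuously differentiable and $\kappa_\star$ is continuous, so the point is regular.

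Now let $\theta_0$ be regular, with $g=\nabla\ell(\theta_0)$ and $H=\nabla^2\ell(\theta_0)$. Uniformly on $\mathcal B\times\mathcal P_0$,
$$N[q(x,P+V_N/N)-q(x,P)]\to\kappa(x,P).$$
Evaluating each objective at a maximizer of the other gives, uniformly on $\mathcal B$,
$$\kappa_\star(x)-o(1)\le N[\ell_N(x)-\ell(x)]\le\kappa(x,\hat P(x))+o(1). \tag{A.2}$$
Put $x=\theta_0+u/\sqrt N$. For fixed $u$, every cluster point of $\hat P(x)$ maximizes $q(\theta_0,\cdot)$. The right side of (A.2) therefore has upper limit at most $\kappa_\star(\theta_0)$. The left side tends to $\kappa_\star(\theta_0)$ in $L^1_{\rm loc}(du)$ by the Lebesgue point property. All terms are bounded, so the middle term also tends to $\kappa_\star(\theta_0)$ in $L^1_{\rm loc}(du)$. Consequently,
$$F_N(u):=N\big[\ell_N(\theta_0+u/\sqrt N)-\ell(\theta_0)\big]-\sqrt N\,g^\top u\ \to\ \kappa_\star(\theta_0)+\tfrac12u^\top Hu$$
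in $L^1_{\rm loc}$.

Let $e_N(u)=\sqrt N\,[s_N^{\rm R}(\theta_0+u/\sqrt N)-g]$. The function $F_N+M\|u\|^2$ is convex and has the subgradient $e_N(u)+2Mu$. Lemma B.3 gives $e_N(u)\to Hu$.

By (A.2) and the Taylor expansion of $\ell$, we have $|F_N(u)|\le C(1+\|u\|^2)$ on $\sqrt N(\mathcal B-\theta_0)$. A subgradient of a convex function at $u$ is bounded in norm by the oscillation of the function on the unit ball around $u$. Hence $\|e_N(u)\|\le C(1+\|u\|^2)$ on the concentric ball of half the radius, for large $N$. Together with (A.1), this verifies the hypotheses of Lemma B.1, which gives the formula. ∎

For later use, apply Lemma B.3 in the same way to $[\ell(\theta_0+tu)-\ell(\theta_0)-tg^\top u]/t^2$ as $t\downarrow0$. At points where $\ell$ is differentiable, this gives
$$\nabla\ell(\theta_0+v)=g+Hv+o(\|v\|). \tag{A.3}$$

### A.2 Proof of Theorem 1

*Step 1: the value of $\mathcal R[\pi]$.* Use the coordinates $z=V^{-1}\theta$, and let $\rho=\|z\|=\|\Sigma\theta\|/\sigma^2$. Since $\nabla_z=V\nabla_\theta$,
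$$\mathcal R[\pi]=\|\nabla_z\log\pi\|^2+2\Delta_z\log\pi ,$$
where $\Delta_z$ is the Laplacian. By (3), $z^\top\nabla_z\ell=-n$. For $\pi=\pi_\star h(\rho)^2$ with $h$ smooth and positive, it follows that
$$\mathcal R[\pi]-\mathcal R[\pi_\star]=\frac4h\big[\Delta_zh+(\nabla_z\ell)^\top\nabla_zh\big]=\frac4h\Big[h''+\frac{n-1}{\rho}h'-\frac n\rho h'\Big]=\frac4h\Big[h''-\frac{h'}\rho\Big].$$
Both $\rho^{1+\gamma}$ and $\rho^{1-\gamma}$ solve $h''-h'/\rho=-(1-\gamma^2)h/\rho^2$. Hence, for (5),
$$\mathcal R[\pi](\theta_0)=\mathcal R[\pi_\star](\theta_0)-4(1-\gamma^2)\sigma^4/\|\Sigma\theta_0\|^2. \tag{A.4}$$

It remains to prove that $\operatorname{XMSE}(\hat\theta^{\rm Bayes})=\mathcal R[\pi](\theta_0)$. For smooth weighting functions this is [2, Corollary 2.1]. Ours may be unbounded and nonsmooth, so we verify Lemma B.1 directly.

*Step 2: a global bound.* Let $\pi_N$ be (5), formed with either $\Sigma$ or $\Sigma_N$. Then
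$$\pi_N(\theta)\le C\big(\|\theta\|^{2-n-2\gamma}+\|\theta\|^{2-n+2\gamma}\big).$$
This bound is locally integrable because $\gamma<1$, so (2) is well defined. Differentiation under the integral gives $\hat\theta^{\rm Bayes}=X+V_Ns_N(X)/N$, where
$$s_N=\nabla\log\mu_N,\qquad \mu_N(x)=\mathbb E\,\pi_N(x+\xi/\sqrt N),\qquad \xi\sim\mathcal N(0,V_N).$$

Given $X=x$, the posterior is proportional to $\pi_N(\theta)\exp\{-\frac N2(\theta-x)^\top V_N^{-1}(\theta-x)\}$. Integrating over a fixed ball shows that the total mass of this function is at least $c_0e^{-CN(1+\|x\|)^2}$. Its integral against $\|\theta-x\|$ over $\{\|\theta-x\|>T\}$ is at most $C(1+\|x\|)^3e^{-c_0NT^2}$. Taking $T$ to be a large fixed multiple of $1+\|x\|$ shows that the posterior mean is within $C(1+\|x\|)$ of $x$. Thus $\|s_N(x)\|\le CN(1+\|x\|)$.

*Step 3: a local expansion.* Choose a smooth cutoff $0\le\chi_0\le1$ that equals one on $\{\|\theta-\theta_0\|\le2\epsilon\}$ and has compact support avoiding the origin. For $\|x-\theta_0\|\le\epsilon$, we have $\mu_N(x)\ge c_0$, and $(1-\chi_0)\pi_N$ contributes $O(e^{-c_0N})$ to $\mu_N(x)$ and $\nabla\mu_N(x)$.

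The functions $\chi_0\pi_N$ are uniformly Lipschitz. By (A.3), for a.e. $v$,
$$\nabla(\chi_0\pi_N)(\theta_0+v)=\nabla\pi_N(\theta_0)+\nabla^2\pi_N(\theta_0)v+o(\|v\|).$$
The remainder is uniform in $N$ and is bounded globally by $C\|v\|$. Averaging over $\xi$ at $x=\theta_0+u/\sqrt N$ gives
$$\begin{aligned}\mu_N(x)&=\pi_N(\theta_0)+N^{-1/2}\big[\nabla\pi_N(\theta_0)^\top u+o(1)\big],\\ \nabla\mu_N(x)&=\nabla\pi_N(\theta_0)+N^{-1/2}\big[\nabla^2\pi_N(\theta_0)u+o(1)\big].\end{aligned}$$
The $o(1)$ terms tend to zero for fixed $u$ and are bounded by $C(1+\|u\|)$ for $\|u\|\le\epsilon\sqrt N$. Taking the quotient verifies Lemma B.1 with $g_N=\nabla\log\pi_N(\theta_0)$ and $H=\nabla^2\log\pi(\theta_0)$. Now (A.4) and Lemma 1 give (6). ∎

### A.3 Proof of Theorem 2

Write $f(x,\alpha)$ for $f(x,K(\alpha))$, with subscripts denoting derivatives. Let
$$\tilde\ell_m(x)=\frac1m\log\sum_{\alpha\in\mathcal G_m}e^{mf(x,\alpha)} .$$
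Near $\theta_0$ and for large $N$, (7) is the gradient of $\tilde\ell_m(x)+\log\|\Sigma_Nx\|^2$. With moments taken under the weights $\omega_\alpha(x)$,
$$\nabla\tilde\ell_m=\mathbb E_\omega f_x,\qquad\nabla^2\tilde\ell_m=\mathbb E_\omega f_{xx}+m\operatorname{Var}_\omega(f_x).$$

On a small closed ball around $\theta_0$, the maximizer $\alpha(x)$ is unique and interior, and
$$f(x,\alpha)\le f(x,\alpha(x))-c_0\|\alpha-\alpha(x)\|^2\qquad\text{for all }\alpha\in[0,1]^p.$$
Put $J=-f_{\alpha\alpha}(x,\alpha(x))$. Implicit differentiation gives $\nabla\ell=f_x$ and $\nabla^2\ell=f_{xx}+f_{x\alpha}J^{-1}f_{\alpha x}$, evaluated at $(x,\alpha(x))$.

Let $x_m\to x$ in this ball, and set $t=\sqrt m\,(\alpha-\alpha(x_m))$. The points $t$ lie on a lattice of mesh $m^{-1/2}$, in a box that expands to $\mathbb R^p$. The unnormalized weights $\exp\{m[f(x_m,\alpha)-f(x_m,\alpha(x_m))]\}$ are at most $e^{-c_0\|t\|^2}$ and converge locally uniformly to $e^{-t^\top Jt/2}$. Likewise, $\sqrt m\,[f_x(x_m,\alpha)-f_x(x_m,\alpha(x_m))]$ has norm at most $C\|t\|$ and converges locally uniformly to $f_{x\alpha}t$. Dominated convergence of the Riemann sums yields
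$$\mathbb E_\omega f_x\to f_x,\qquad\mathbb E_\omega f_{xx}\to f_{xx},\qquad m\operatorname{Var}_\omega(f_x)\to f_{x\alpha}J^{-1}f_{\alpha x}.$$
The sequence $x_m$ was arbitrary, so $\nabla\tilde\ell_m\to\nabla\ell$ and $\nabla^2\tilde\ell_m\to\nabla^2\ell$ uniformly on the ball. For $p=0$ these are identities.

Since also $\|s_N\|\le C\sqrt N$, Lemma B.1 applies with $g_N=s_N(\theta_0)$. The XMSE is therefore $\mathcal R[\|\Sigma\theta\|^2\pi_\star](\theta_0)$. Lemma 1 and (A.4) with $\gamma=0$ complete the proof. ∎

### A.4 Proof of Theorem 3

Multiply $X$, $\theta_0$ and all estimators by $\sqrt N$. Then $X\sim\mathcal N(\theta,W)$, where $W=V_N$ lies in a compact set $\mathcal V$ of positive definite matrices determined by the eigenvalue bounds. Because $\mathcal P$ is a cone, (1) becomes $\delta^{\rm R}=X+Ws(X)$, with $s$ as in Lemma B.2. All constants below are uniform over $\mathcal V$.

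For a bounded Lipschitz vector field $\varphi$, Gaussian integration by parts [7] gives
$$\operatorname{MSE}(\delta^{\rm R}+\varphi)-\operatorname{MSE}(\delta^{\rm R})=\mathbb E\big[\|\varphi\|^2+2\mathcal T\varphi\big],\qquad\mathcal T\varphi:=\operatorname{div}(W\varphi)+s^\top W\varphi. \tag{A.5}$$

*Step 1: a correction that gains outside a fixed ball.* Let $z=W^{-1}x$, $y=\|z\|^2$ and $e(x)=n+x^\top s(x)$. By Lemma B.2, there is $L\ge2$ with $|e|\le L/(1+y)$. For $B\ge2L$, put
$$a_0=\frac2{y+B},\qquad v=\frac L{1+y},\qquad a=a_0(1+v),$$
regarded as functions of $y$. Since $W(az)=ax$, we have $\mathcal T(az)=2ya'+ae$. Using $a_0'=-a_0^2/2$,
$$I:=\|az\|^2+2\mathcal T(az)=-ya_0^2+a_0\Big[ya_0v^2-\frac{4Ly}{(1+y)^2}+2(1+v)e\Big].$$
Let $y_0=3L+2L^2$. Since $a_0\le1/L$, the bracket is at most
$$-\frac{3Ly}{(1+y)^2}+\frac{2L}{1+y}+\frac{2L^2}{(1+y)^2}=-\frac L{1+y}+\frac{y_0}{(1+y)^2}\le-\frac1{1+y}+y_0\mathbf 1_{\{y\le y_0\}}.$$
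Fix a smooth, compactly supported $\chi\ge0$ such that $\chi\ge y_0$ on $\{y\le y_0\}$ for all $W\in\mathcal V$. It does not depend on $B$. Since $a_0\le2/B$,
$$I\le-ya_0^2-\frac{a_0}{1+y}+\frac{2\chi}B .$$

*Step 2: removing the loss inside the ball.* Lemma B.4 supplies a field $j$, independent of $B$, with $\mathbb E[\mathcal Tj+\chi]\le0$ for every $\theta$. Define
$$\varphi(x)=a(y)z+j(x)/B. \tag{A.6}$$
Then
$$\|\varphi\|^2+2\mathcal T\varphi\le-ya_0^2+\frac2B(\mathcal Tj+\chi)+\Big[\frac{2az^\top j}B+\frac{\|j\|^2}{B^2}-\frac{a_0}{1+y}\Big].$$
The field $j$ vanishes outside a fixed ball. On that ball, the first two terms in the bracket sum to at most $C/B^2$, while $a_0/(1+y)\ge c_0/B$. Hence the bracket is nonpositive everywhere once $B$ is large. By (A.5), $\delta_1=\delta^{\rm R}+\varphi$ satisfies
$$\operatorname{MSE}(\delta^{\rm R})-\operatorname{MSE}(\delta_1)\ge\mathbb E\frac{4y}{(y+B)^2}\qquad\text{for all }\theta .$$
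In the original variables, $y=N\|\Sigma_NX\|^2/\sigma^4$ and each MSE is divided by $N$. This gives (8) for the corrected estimator.

*Step 3: an admissible generalized Bayes estimator.* Since $\delta_1-X$ is bounded, $\delta_1$ has bounded MSE. Let $\mathcal C$ be the set of estimators $\delta(X)$ whose MSE is at most that of $\delta_1$ for every $\theta$. Under the prior $\mathcal N(0,I_n)$, the average MSE of $\delta$ is a constant plus $\|\delta-\delta_0\|_{L^2}^2$. Here $\delta_0$ is the posterior mean, and $L^2$ refers to the marginal law of $X$.

The set $\mathcal C$ is nonempty and convex. It is closed in $L^2$, by Fatou's lemma along an a.e. convergent subsequence. It therefore contains a unique point $\delta_2$ nearest to $\delta_0$. Any estimator $\delta(X)$ whose MSE is nowhere larger than that of $\delta_2$ lies in $\mathcal C$ and is no farther from $\delta_0$, so it equals $\delta_2$ a.e. By sufficiency of $X$, $\delta_2$ is admissible. Lemma B.5 shows that it is a generalized Bayes estimator. Undoing the scaling gives $\Pi_N$. ∎

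### A.5 Proof of Theorem 4

The argument uses the integration by parts behind the van Trees inequality [14]. Let $w$ be a Lipschitz function with compact support in $\mathbb R^n\setminus\{0\}$. We bound the $w^2$-weighted gain from above. We may assume that $\int w^2\operatorname{MSE}(\hat\theta_N)\,d\theta<\infty$, since otherwise the weighted gain is $-\infty$. By the Rao–Blackwell theorem, we may also assume that $\hat\theta_N=X+V_Ns(X)/N$ for a measurable $s$.

The density $\phi_\theta$ of $X$ satisfies $(x-\theta)\phi_\theta(x)=(V_N/N)\nabla_\theta\phi_\theta(x)$. Integration by parts in $\theta$ gives
$$N^2\!\int w^2\big[\operatorname{MSE}(\hat\theta_N)-\operatorname{MSE}(X)\big]d\theta=\int\mathbb E_\theta\|V_N(ws(X)-2\nabla w)\|^2d\theta-4\int\|V_N\nabla w\|^2d\theta .$$
The changes in the order of integration are justified by the Cauchy–Schwarz inequality. Subtract this identity from the same identity for $\hat\theta^{\rm R}$, and drop a nonpositive term:
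$$N^2\!\int w^2\big[\operatorname{MSE}(\hat\theta^{\rm R})-\operatorname{MSE}(\hat\theta_N)\big]d\theta\le\int\mathbb E_\theta\|V_N(ws_N^{\rm R}(X)-2\nabla w)\|^2d\theta. \tag{A.7}$$
By (A.1), $\mathbb E_\theta\|s^{\rm R}_N(X)\|^2$ is bounded uniformly in $N$ on the support of $w$. By Section A.1 and Lemma B.1, $s_N^{\rm R}(X)\to\nabla\ell(\theta)$ in mean square for a.e. $\theta$. The right side of (A.7) thus converges to $\int\|V(w\nabla\ell-2\nabla w)\|^2d\theta$.

Let $\psi$ be Lipschitz with compact support in $\mathbb R$. With $z$ and $\rho$ as in Section A.2, choose
$$w=\sqrt{\pi_\star}\,\rho\,\psi(t),\qquad t=\log\|\Sigma\theta\| .$$
Then $V(2\nabla w-w\nabla\ell)=2\sqrt{\pi_\star}\,(\psi+\psi')z/\rho$ a.e. By (3) and polar coordinates, the image of $\pi_\star(\theta)d\theta$ under $\theta\mapsto t$ is $c_\star dt$, with $0<c_\star<\infty$. Since $\int\psi\psi'dt=0$, the limit above equals $4c_\star\int(\psi^2+\psi'^2)dt$. The left side of (A.7) is $\int\Gamma_N\psi^2\pi_\star d\theta$. Therefore
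$$\limsup_{N\to\infty}\int(\Gamma_N-4)\,\psi^2\pi_\star\,d\theta\le4c_\star\int\psi'^2dt. \tag{A.8}$$

For item 1, let $\psi$ be the symmetric tent function on $[\log r_1,\log r_2]$. Then $\int\psi'^2/\int\psi^2=12/\log^2(r_2/r_1)$, and the claim follows from (A.8).

For item 2, let $\mathcal D\subset\mathbb R^n\setminus\{0\}$ be compact, and take $\psi(t)=(1-|t|/T)_+$ with $T$ so large that $\psi\ge1/2$ on $\mathcal D$. The negative part of $\Gamma_N-4$ tends to zero in $L^1_{\rm loc}$ by dominated convergence. Hence (A.8) gives
$$\limsup_{N\to\infty}\int_{\mathcal D}(\Gamma_N-4)_+\,\pi_\star\,d\theta\le32c_\star/T .$$
Let $T\to\infty$, and note that $\pi_\star$ has a positive lower bound on $\mathcal D$. ∎

## Appendix B

The first lemma is a version of [1, Theorem 2] for general $\Sigma$, with explicit conditions for passing to the limit.

**Lemma B.1.** Let $\hat\theta=X+V_Ns_N(X)/N$ with $\|s_N(x)\|\le CN(1+\|x\|)$. Let $g_N\to g$, and put $e_N(u)=\sqrt N[s_N(\theta_0+u/\sqrt N)-g_N]$. Suppose that $e_N(u)\to Hu$ for every $u$. Suppose also that, for some $\epsilon>0$ and all large $N$, $\|e_N(u)\|\le C(1+\|u\|^2)$ when $\|u\|\le\epsilon\sqrt N$. Then $s_N(X)\to g$ in mean square, and
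$$\operatorname{XMSE}(\hat\theta)=\|Vg\|^2+2\operatorname{Tr}(V^2H).$$

*Proof.* For $\|u\|>\epsilon\sqrt N$, the global bound gives $\|e_N(u)\|\le C\|u\|^3$. Thus $e_N$ has a polynomial bound that is uniform in $N$. Since $U=\sqrt N(X-\theta_0)\sim\mathcal N(0,V_N)$ has mean zero,
$$N^2[\operatorname{MSE}(\hat\theta)-\operatorname{MSE}(X)]=\mathbb E\|V_N(g_N+e_N(U)/\sqrt N)\|^2+2\,\mathbb E[U^\top V_Ne_N(U)].$$
Both claims follow by dominated convergence. ∎

**Lemma B.2.** Let $\mathcal V$ be a compact set of positive definite matrices. For $W\in\mathcal V$, let $\hat P$ maximize $q(x,P+W)$ over $\mathcal P$, and put $S=\hat P+W$ and $s(x)=-S^{-1}x$. With $C$ depending only on $\mathcal K$ and $\mathcal V$:

1. $C^{-1}(1+\|x\|^2)I_n\preceq S\preceq C(1+\|x\|^2)I_n$;
2. $|n+x^\top s(x)|\le C/(1+\|x\|^2)$;
3. $\hat P=0$ whenever $x^\top W^{-1}x\le1$.

*Proof.* The eigenvalues of $cK+W$ are within constant factors of $1+c$. Write $\hat P=\hat c\hat K$ and $t=(1+\|x\|^2)/(1+\hat c)$. Comparing $\hat P$ with $\|x\|^2\hat K$ gives $c_0t-n\log t\le C$. Hence $t$ is bounded away from zero and infinity, which proves item 1.

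The derivative of $\lambda\mapsto q(x,\lambda\hat P+W)$ vanishes at $\lambda=1$, so $x^\top S^{-1}\hat PS^{-1}x=\operatorname{Tr}(S^{-1}\hat P)$. Substituting $\hat P=S-W$ gives
$$n+x^\top s(x)=\operatorname{Tr}(S^{-1}W)-x^\top S^{-1}WS^{-1}x .$$
Item 2 now follows from item 1.

For $P\neq0$, let $\lambda>0$ be the largest eigenvalue of $W^{-1/2}PW^{-1/2}$. If $x^\top W^{-1}x\le1$, then
$$2[q(x,P+W)-q(x,W)]\le\frac{\lambda}{1+\lambda}-\log(1+\lambda)<0,$$
which proves item 3. ∎

**Lemma B.3.** Let $F_k$ be finite convex functions on balls that expand to $\mathbb R^n$. If $F_k\to F$ in $L^1_{\rm loc}$ and $F$ is continuously differentiable, then all subgradients of $F_k$ converge locally uniformly to $\nabla F$.

*Proof.* Every subsequence has a further subsequence that converges a.e., and hence on a dense set. For convex functions, this implies locally uniform convergence [16, Theorem 10.8]. By [16, Theorem 24.5], subgradients at points $x_k\to x$ then converge to $\nabla F(x)$. ∎

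The next lemma uses the fact that the EB-based regularized estimator vanishes near the origin. In the spirit of [13], it turns this defect into a gain by a compactly supported perturbation.

**Lemma B.4.** In the setting of Lemma B.2, let $\mathcal T$ be as in (A.5), and let $\chi\ge0$ be smooth with compact support. For each $W\in\mathcal V$, there is a Lipschitz field $j$ such that, for $X\sim\mathcal N(\theta,W)$,
$$\mathbb E[\mathcal Tj(X)+\chi(X)]\le0\qquad\text{for all }\theta\in\mathbb R^n.$$
The support and the supremum norm of $j$ are bounded uniformly over $\mathcal V$.

*Proof.* Let $\hat m(x)=\max_{P\in\mathcal P}e^{q(x,P+W)}$ and
$$\Lambda(x)=\hat m(x)e^{-q(x,W)}=\max_{P\in\mathcal P}\frac{\exp\{\frac12x^\top[W^{-1}-(P+W)^{-1}]x\}}{\det(I_n+W^{-1}P)^{1/2}} .$$
The function $\Lambda$ is convex and satisfies $1\le\Lambda(x)\le e^{x^\top W^{-1}x/2}$. Taking one fixed $P\ne0$ shows that $\Lambda(x)\to\infty$ as $\|x\|\to\infty$, uniformly over $\mathcal V$. By Lemma B.2, there is $\tau>0$, independent of $W$, such that $\Lambda=1$ on $\{\|x\|\le3\tau\}$.

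Convexity of $\Lambda$ makes $\hat m$ locally Lipschitz. At each $x$, the smooth function $q(\cdot,\hat P(x)+W)$ touches $\log\hat m$ from below. Hence $\nabla\log\hat m=s$ a.e., and
$$\mathcal Tj=\operatorname{div}(\hat mWj)/\hat m\quad\text{a.e.} \tag{B.1}$$

*Step 1: a function $k$ with $\mathbb E\,k(X)\ge0$ for all $\theta$ and $\int\hat mk<0$.* Fix a unit vector $\nu$ and a smooth probability density $\zeta$ supported in $\{\|x\|\le\tau\}$. The function
$$\bar\Lambda(t)=\int\Lambda(x+t\nu)\zeta(x)\,dx$$
is convex and equals one at $0$, $\tau$ and $2\tau$. Choose $T>0$ such that $\bar\Lambda(T)\ge2$ for all $W\in\mathcal V$. By convexity, $\bar\Lambda(T+\tau)-\bar\Lambda(T)\ge\tau/T$.

For $A>0$, put $(t_1,t_2,t_3)=(0,\tau,T)$ and $(\beta_1,\beta_2,\beta_3)=(A,-A,1)$, and define
$$k(x)=e^{x^\top W^{-1}x/2}\sum_{i,l=1}^3\beta_i\beta_l\,\zeta\big(x-(t_i+t_l)\nu\big).$$
Multiplying by the Gaussian density and translating each term shows that $\mathbb E\,k(X)$ is a positive multiple of
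$$\Big(\sum_{i=1}^3\beta_ie^{t_i\nu^\top W^{-1}\theta}\Big)^2\ge0 .$$
On the other hand, the coefficient of $A^2$ below is $\bar\Lambda(0)-2\bar\Lambda(\tau)+\bar\Lambda(2\tau)=0$, so
$$\sqrt{\det W}\int\hat mk=\sum_{i,l}\beta_i\beta_l\bar\Lambda(t_i+t_l)=-2A\big[\bar\Lambda(T+\tau)-\bar\Lambda(T)\big]+\bar\Lambda(2T).$$
Fix $A$ so large that this is at most $-1$ for all $W\in\mathcal V$.

*Step 2: solving a divergence equation.* Put
$$\lambda=\frac{\int\hat m\chi}{-\int\hat mk}\ge0,\qquad F=-\hat m(\chi+\lambda k).$$
The function $F$ is Lipschitz, has integral zero, is supported in a fixed cube $[-R,R]^n$, and is bounded uniformly over $\mathcal V$. Let $b$ be a smooth probability density supported in $[-R,R]$. Define $F_0=F$ and, for $1\le i\le n$,
$$\begin{aligned}F_i(x)&=b(x_1)\cdots b(x_i)\int F(u_1,\dots,u_i,x_{i+1},\dots,x_n)\,du_1\cdots du_i,\\ G_i(x)&=\int_{-\infty}^{x_i}(F_{i-1}-F_i)(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_n)\,du .\end{aligned}$$
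Each $F_{i-1}-F_i$ integrates to zero in its $i$th variable. Hence $G=(G_1,\dots,G_n)^\top$ is Lipschitz, uniformly bounded and supported in the cube. Since $F_n=0$, we have $\operatorname{div}G=F$.

Set $j=W^{-1}G/\hat m$. By (B.1), $\mathcal Tj+\chi=-\lambda k$ a.e., and Step 1 completes the proof. ∎

**Lemma B.5.** Let $X\sim\mathcal N(\theta,W)$ with $W\succ0$ known and $\theta\in\mathbb R^n$. An admissible estimator $\delta(X)$ with finite MSE equals, a.e., the generalized Bayes estimator for some nonnegative measure.

*Proof.* For $W=I_n$, this is [8, Theorem 3.1.1]. The reduction to that case is due to Shinozaki [15]. For $0<\epsilon\le\lambda_{\min}(W)$ and any $d$,
$$\|\delta+\epsilon W^{-1}d-\theta\|^2-\|\delta-\theta\|^2\le\epsilon\big[\|W^{-1/2}(\delta+d-\theta)\|^2-\|W^{-1/2}(\delta-\theta)\|^2\big].$$
An estimator $\delta+d$ dominating $\delta$ under the loss $\|W^{-1/2}(\cdot-\theta)\|^2$ would thus yield one dominating $\delta$ in MSE. Hence $W^{-1/2}\delta$ is admissible for the mean of $W^{-1/2}X$, whose covariance is $I_n$. Apply the cited theorem and transform back. ∎

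## References

[1] Y. Ju, B. Wahlberg, and H. Hjalmarsson. Bayes and biased estimators without hyper-parameter estimation: Comparable performance to the empirical-Bayes-based regularized estimator. arXiv:2503.11854, 2025.

[2] Y. Ju, B. Wahlberg, and H. Hjalmarsson. Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863, 2025.

[3] Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson. Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness. arXiv:2609.06696, 2026.

[4] M. Chen and J. Zheng. XMSE-aware adaptive empirical Bayes estimation. arXiv:2606.26975, 2026.

[5] G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao, and L. Ljung. *Regularized System Identification*. Springer, 2022.

[6] W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1:361–379, 1961.

[7] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151, 1981.

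[8] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42:855–903, 1971.

[9] L. D. Brown. A necessary condition for admissibility. *Ann. Statist.*, 8:540–544, 1980.

[10] B. Ya. Levit. Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory Probab. Appl.*, 30:333–363, 1986.

[11] J. A. Hartigan. Asymptotic admissibility of priors and elliptic differential equations. arXiv:1003.1170, 2010.

[12] B. Devyver, M. Fraas, and Y. Pinchover. Optimal Hardy weight for second-order elliptic operator: An answer to a problem of Agmon. *J. Funct. Anal.*, 266:4422–4489, 2014.

[13] P. Y.-S. Shao and W. E. Strawderman. Improving on the James–Stein positive-part estimator. *Ann. Statist.*, 22:1517–1538, 1994.

[14] R. D. Gill and B. Ya. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

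[15] N. Shinozaki. *A Study of Generalized Inverse of Matrix and Estimation with Quadratic Loss*. PhD thesis, Keio University, 1975.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
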